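# SHORT SEQUENCES OF CONTINUATIONS FOR THE BOUNDED INTEGER PROGRAMMING PROBLEM OVER A FINITE ADDITIVE GROUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fred Glover's algorithm for integer programming over a group of order $D$ generates a sequence of solutions, each obtained from an earlier one by increasing a variable by 1. If the variables are unbounded, $D$ terms supply an optimal solution for every attainable right hand side. With upper bounds on the variables this fails, and the evident estimate of the number of terms is $D^2$. We ask how many are really needed.

For positive linear costs, with ties broken by perturbation, we show that $O(D\log^3 D)$ terms always suffice. Suppose instead that the variables must be increased in a fixed order, as in Glover's algorithm, and that the best order is used. Then the shortest sequence has worst case length $D^{3/2}$, up to logarithmic factors.

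The first result rests on a property of arbitrary separable costs. If each right hand side has at most one optimal solution, these solutions can be listed so that only $O(D\log^2 D)$ coordinate changes occur in the entire list. All bounds are independent of the number of variables. They concern the size of the sequences, not the time needed to find them.

## 1. Introduction

Let $G$ be an additive (abelian) group of order $D\ge 2$, and let $A_1,\dots,A_n\in G$. For each $g\in G$ consider the problem

$$\text{(1)}\qquad \text{Minimize } \sum c_jx_j\quad\text{subject to}\quad \sum A_jx_j=g,\quad 0\le x_j\le B_j,\quad x_j\text{ integer},$$

where every $c_j>0$. This is Gomory's group problem [8] with the exogenous bounds studied by Glover [7]. We also consider

$$\text{(2)}\qquad \text{Minimize } \sum f_j(x_j)\quad\text{subject to}\quad \sum a_j(x_j)=g,\quad x_j\in X_j,$$

where the sets $X_j$ are finite and the functions $f_j:X_j\to\mathbb R$ and $a_j:X_j\to G$ are arbitrary. Problem (2) allows nonlinear costs. It also covers Glover's requirement that at most one variable be positive in each of several sets $Q_h$, provided these sets are disjoint, since each can then be treated as a single variable.

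The left side of the group equation will be called the *label* of $x$. A vector is *optimal* if it is a cheapest vector with its label. We assume throughout that **each attainable label has exactly one optimal vector**. A small perturbation of the costs, such as the one that expresses Glover's lexicographic rule, brings this about and selects vectors optimal for the original costs. Thus there are at most $D$ optimal solutions.

We write $\lambda=\lceil\log_2D\rceil$. All implied constants are absolute.

## 2. Sequences of Continuations for (1)

In the terminology of [7], $x+e_j$ is a *simple continuation* of $x$. It is *permissible* if $x=0$ or if $j$ is at most the index of the first nonzero component of $x$.

Call a sequence of distinct vectors within the bounds of (1) *complete* if it satisfies the following conditions.

1. It starts with $0$, and its costs are nondecreasing.
2. Every later term is a simple continuation of an earlier term.
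3. It contains every optimal solution.

Call the sequence *permissible* if the continuations in condition 2 can all be taken permissible. A complete sequence is stored with one pointer and one index per term, and any optimal solution is recovered by following pointers. Glover's basic algorithm, continued until all right hand sides are solved, produces a complete permissible sequence.

Without upper bounds, decreasing a positive component of an optimal solution leaves an optimal solution, so $D$ terms suffice. This property also underlies the fast algorithms of Deng, Mao and Zhong [5] for unbounded problems.

Bounds destroy it. Modulo 9, take $A=(1,2,3)$, $B=(1,2,1)$ and $c=(1,4,6)$. The only vector with label 7 is $(0,2,1)$. Its possible predecessors $(0,1,1)$ and $(0,2,0)$ are beaten by $(1,2,0)$ and $(1,0,1)$.

Glover regards modest storage in the presence of bounds as an advantage of his method, but gives no estimate. An optimal solution has $\sum x_j<D$, so $D^2$ terms are enough. We know of no better earlier estimate in terms of $D$. Our results are these.

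**Proposition 1.** Any family of optimal solutions of (2) can be numbered, starting with any prescribed member, so that for $i\ge2$ the $i$th differs from some earlier one in at most $20D\ln(2D)/i$ coordinates. The family can also be listed cyclically with at most $40D\ln(2D)\ln D$ coordinate changes in all.

**Proposition 2.** Every instance of (1) has a complete sequence of $O(D\log^3D)$ terms.

**Proposition 3.** (i) The variables of any instance of (1) can be indexed so that there is a complete permissible sequence of $O(D^{3/2}\log^{5/2}D)$ terms.

(ii) For every $D\ge25$ there is an instance of (1), with six variables and $G$ cyclic, in which every complete permissible sequence has more than $D^{3/2}/125$ terms, whatever the indexing.

Propositions 1 and 2 are best possible apart from logarithms, since there may be $D$ optimal solutions.

The closest earlier work concerns the ordinary 0–1 knapsack problem. Cygan, Mucha, Węgrzycki and Włodarczyk [4], following Bringmann [1], split the items at random and combine tables whose total size is nearly linear in the capacity. With back pointers, these tables describe solutions for all smaller capacities as unions of stored pieces. Chen, Mao and Zhang [3] likewise assemble solutions from precomputed subsets.

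The tables of [4] are short because a small part of a solution has small total weight, and no such notion of weight is given in a finite group. We also split at random, but we bound the tables by the Kemperman–Scherk theorem. We conclude moreover that the solutions themselves lie close together.

For multiple choice problems, the usual exchange argument keeps the cheapest few candidates for each possible change of weight (see Vaughn [13]). In (2) this leaves $O(D^2)$ candidates. Proposition 1 shows that all optimal solutions together use only $O(D\log^2D)$ pairs $(j,x_j)$ beyond those of any one of them.

## 3. Restrictions and Units

For a set $Z$ of indices, $x|Z$ denotes the restriction of $x$ to $Z$. Its label and its cost $f(x|Z)$ are the corresponding partial sums.

**Remark 1.** If $x$ is optimal for (2), then $x|Z$ is the unique cheapest assignment to $Z$ with its label. Two optimal solutions differ in fewer than $D$ coordinates.

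*Proof.* Any other such assignment of no greater cost could be substituted into $x$, contrary to uniqueness.

For the second claim, pass from one optimal solution to the other by changing one coordinate at a time. If a label occurred twice on the way, the two solutions would have different restrictions with equal labels on the coordinates changed in between. ∎

In problem (1) we split variable $j$ into $B_j$ *units*. The $i$th unit $u$ has label $A(u)=A_j$ and cost $c(u)=c_j+i\varepsilon$. For small $\varepsilon>0$, the cheapest set of units with a given label is unique. It consists of the first $x_j$ units of each variable, where $x$ is the optimal vector. We identify $x$ with this set. Thus (1) becomes an instance of (2) in 0–1 variables.

Glover [7, Section 8] obtains bounds on the variables whose sum is less than $D$, provided the exogenous bounds are not binding. We note in passing that bounds with such a sum exist without this proviso.

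**Remark 2.** If $b_j$ is the largest value of $x_j$ in any optimal solution of (1), then $\sum b_j\le D-1$.

*Proof.* For each unit $u$ that is used, let $x^u$ be a cheapest optimal solution containing it. Let $y$ be the optimal solution with the label of $x^u\setminus\{u\}$. It is cheaper than $x^u$, so $u\notin y$, and uniqueness gives $x^u=y\cup\{u\}$. Every other unit of $x^u$ therefore occurs in a cheaper optimal solution. Hence the $x^u$ are distinct, and none is empty. ∎

## 4. The Distances Between Optimal Solutions

We use two known results.

*The Kemperman–Scherk theorem* [10, 12]. Suppose that finite subsets $Y,Y'$ of an abelian group both contain $0$, and that $y+y'=0$ with $y\in Y$, $y'\in Y'$ only when $y=y'=0$. Then $|Y+Y'|\ge|Y|+|Y'|-1$.

*Harris's inequality* [9]. Let $Z$ be a random subset of a finite set, with elements chosen independently. If $F,F'$ are nondecreasing functions of $Z$, then $E[FF']\ge E[F]\,E[F']$.

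Subtract constants so that $\min f_j=0$ for each $j$. For $t\ge0$, let $N_Z(t)$ be the number of labels of assignments to $Z$ that cost at most $t$. Then $N_Z(t)\ge1$. Also, $N_Z(t)$ is nondecreasing in $Z$, because a new variable can be given a fixed value of cost zero.

**Remark 3.** If $x$ is optimal and $Z_1,\dots,Z_m$ partition the indices, then
$$\sum_{b=1}^m\bigl(N_{Z_b}(f(x|Z_b))-1\bigr)\le D-1 .$$

*Proof.* Take the labels counted by $N_{Z_b}(f(x|Z_b))$, subtract from each the label of $x|Z_b$, and call the resulting set $Y_b$. It contains $0$.

A relation $y_1+\dots+y_m=0$ with $y_b\in Y_b$, not all zero, would give a vector other than $x$ with the same label and no greater cost. There is none. Repeated use of the Kemperman–Scherk theorem now gives
$$D\ge|Y_1+\dots+Y_m|\ge1+\sum(|Y_b|-1).\qquad∎$$

**Remark 4.** If $N\ge2$ optimal solutions differ pairwise in at least $\delta\ge1$ coordinates, then $N\le20D\ln(2D)/\delta$.

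*Proof.* Since $N\le D$, we may suppose $\delta\ge\ln(2D)$. Put $m=\lfloor\delta/\ln(2D)\rfloor$, so that $m\ge\delta/(2\ln(2D))$. Assign each index independently and uniformly to one of $Z_1,\dots,Z_m$, and write $Z=Z_1$.

For each of the $N$ solutions choose a median of the random variable $f(x|Z)$. Let $q$ be the largest of these medians, belonging to $x^*$. Then
$$\Pr[f(x^*|Z)\ge q]\ge\tfrac12,\qquad \Pr[f(x|Z)\le q]\ge\tfrac12\ \text{ for each of the $N$ solutions}.$$

Apply Remark 3 to $x^*$, keep only the parts on which $x^*$ costs at least $q$, and take expectations. This gives
$$E\bigl[(N_Z(q)-1)\,\mathbf 1\{f(x^*|Z)\ge q\}\bigr]\le D/m .$$
Both factors are nondecreasing in $Z$. By Harris's inequality, and because $\delta<D$,
$$\text{(3)}\qquad E[N_Z(q)]\le1+2D/m\le5D\ln(2D)/\delta .$$

By Remark 1, distinct restrictions of optimal solutions to $Z$ have distinct labels. Hence $N_Z(q)$ is at least the number of our solutions with $f(x|Z)\le q$, less the number of pairs that agree on $Z$. A given pair agrees with probability at most $(1-1/m)^\delta\le1/(2D)$. Therefore
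$$E[N_Z(q)]\ge\frac N2-\binom N2\frac1{2D}\ge\frac N4 .$$
Comparison with (3) completes the proof. ∎

The passage from such a packing estimate to a short spanning tree is familiar from Chazelle and Welzl [2].

*Proof of Proposition 1.* Measure distance by the number of differing coordinates. Starting from the prescribed member, repeatedly take the solution farthest from the set already taken. Let $\delta_i$ be this distance at step $i$.

The $\delta_i$ are nonincreasing, so the first $i$ solutions are pairwise at distance at least $\delta_i$. Remark 4 gives $\delta_i\le20D\ln(2D)/i$. Joining each solution to a nearest earlier one produces a tree of length at most
$$T=20D\ln(2D)\ln D .$$
Walk around this tree and list each solution at its first visit. The resulting cyclic list has length at most $2T$. ∎

## 5. A Short Sequence of Simple Continuations

The list of Proposition 1 both adds and deletes units. Deletions are eliminated by the standard device of a segment tree, due to Bentley.

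*Proof of Proposition 2.* Apply Proposition 1 to the formulation in units, and cut the cyclic list so that it begins with the empty set. The positions at which a given unit is present form maximal runs. Each run accounts for two changes, so there are at most $T$ runs in all.

Bisect the interval of positions repeatedly, obtaining a binary tree of depth at most $\lambda$. For an interval $I$ in this tree, let $y(I)$ be the intersection of the solutions listed in $I$. The root has the empty set, the leaves have the optimal solutions, and the set of a child contains that of its parent. Pass from parent to child by adding one unit at a time.

A unit is added on passing to $I$ exactly when $I$ lies in one of its runs and the parent of $I$ does not. The parent then straddles an end of that run, and only one of its children lies in the run. Each run is thus charged at most twice at each depth, and there are at most $2\lambda T$ additions.

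Replace each set by its vector of multiplicities, discard repetitions, and sort by cost. Since costs are positive, each nonzero term still follows a term of which it is a simple continuation. This complete sequence has at most $1+2\lambda T$ terms. ∎

## 6. Permissible Continuations

Given an indexing, arrange the units with those of variable $n$ first, then those of variable $n-1$, and so on. Within a variable use the natural order. A *prefix* of $x$ is its intersection with an initial segment of this arrangement.

A nonzero vector is a permissible simple continuation of exactly one vector, namely the one obtained by deleting its last unit. Hence the shortest complete permissible sequence consists precisely of the prefixes of the optimal solutions.

The indexing matters. In the cyclic group take $A_1=A_2=1$, $c_1<c_2$ and $B_1=B_2=k=\lfloor(D-1)/2\rfloor$. The vectors $(k,t)$, $0\le t\le k$, are optimal and have $(k+1)^2\ge D^2/4$ prefixes. With the two indices exchanged, $D$ terms suffice.

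*Proof of Proposition 3(ii).* Let $k=\lfloor(\sqrt D-1)/4\rfloor$. Take six variables of cost 1 and bound $k$, with columns in cyclic order
$$(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (-1,-1),\ (0,-1).$$
All labels lie in $[-2k,2k]^2$. The map $(p,q)\mapsto p+(4k+1)q \pmod D$ is injective on this square, so we may compute in $\mathbb Z^2$.

Each column $a$ is the sum of its two neighbors $a',a''$, which are linearly independent. Let $\pi$ be the linear form with $\pi(a')=\pi(a'')=1$. A vector with label $g$ satisfies
$$\sum x_j-\pi(g)=-x_a+2x_{-a'}+2x_{-a''}+3x_{-a}\ge-k .$$
Equality holds exactly when $x_a=k$ and $x_{-a'}=x_{-a''}=x_{-a}=0$. In that case $g$ determines $x_{a'}$ and $x_{a''}$. These $(k+1)^2$ vectors are therefore unique optima, and they remain so after a small perturbation of the costs.

Now let $a$ be the column with index 1. The prefixes include all vectors with $0\le x_a,x_{a'},x_{a''}\le k$ and other components zero. Their number is $(k+1)^3>D^{3/2}/125$. ∎

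For part (i) we will assign small integer weights to some of the variables, chosen so that every optimal solution has few units of the others. We then order these variables by cost per unit of weight. The weights are supplied by the next two remarks.

The *radius* of a family of group elements is the least $\rho$ such that every element of the subgroup they generate is a sum of at most $\rho$ terms, each a member of the family or the negative of one.

**Remark 5.** Let $r\ge1$ be an integer and $K=8r\lambda^2+1$. There is a set $J$ of variables such that every optimal solution has at most $3K$ units of variables outside $J$, and either $J$ is empty or $\{A_j:j\in J\}$ has radius greater than $r$.

*Proof.* If every optimal solution has fewer than $K$ units, take $J$ empty. Otherwise, among the optimal solutions with at least $K$ units, choose $x^*$ so that the cost $\theta$ of its $K$th most expensive unit is greatest. Let $P$ consist of its $K$ most expensive units. Every optimal solution has fewer than $K$ units costing more than $\theta$.

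Let the *pool* consist of the units of $x^*$ and all units costing at most $\theta$. A *move* either deletes a unit of $x^*$, or exchanges a unit of $P$ for a pool unit outside $x^*$. Its *value* is the change it makes in the label. No move increases the cost. By uniqueness:

(4) No nonempty family of moves on disjoint sets of units has values summing to zero.

We will select moves on disjoint sets of units, and call the units involved *used*. While fewer than $K$ moves have been selected, some unit of $P$ is unused.

Suppose some selection of fewer than $K$ moves leaves unused pool units whose labels have radius greater than $r$. Let $J$ be the set of their variables. A unit of any other variable is either used or costs more than $\theta$, so $J$ is as required.

Assume then that no such selection exists. At a given stage, let $H$ be the subgroup generated by the labels of the unused pool units. We show that $8r\lambda$ further moves suffice to make this subgroup smaller, as long as the total stays below $K$. The growth argument is that of Erdős and Heilbronn [6].

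Start with $X=\{0\}$, and proceed for as long as the subgroup remains $H$. Put $\psi(g)=|(X+g)\setminus X|$. This function is subadditive, satisfies $\psi(-g)=\psi(g)$, and has average $|X|(1-|X|/|H|)$ over $H$. If $|X|\le|H|/2$, the bound on the radius therefore gives an unused pool unit $u$ with $\psi(A(u))\ge|X|/(2r)$.

If $u\in x^*$, then $-A(u)$ is the value of an available move. Otherwise take an unused $p\in P$. Then $A(u)$ is the value of exchanging $p$ for $u$, less the value of deleting $p$. In either case some available move has a value $v$ with $\psi(v)\ge|X|/(4r)$. Select it, and replace $X$ by $X\cup(X+v)$.

Since $(1+1/(4r))^{4r}\ge2$, we reach $|X|>|H|/2$ within $4r\lambda$ moves. A second run, with new moves, gives another set $X'\subseteq H$ with $|X'|>|H|/2$. Then $X+X'=H$. The value of deleting an unused unit of $P$ is thus cancelled by the values of some selected moves, contrary to (4). So the subgroup must shrink before both runs are finished.

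Doing this $\lambda$ times takes fewer than $K$ moves and leaves the trivial subgroup. The deletion of an unused unit of $P$ then has value zero, again contrary to (4). ∎

The next remark is a crude form of the flatness theorem in the geometry of numbers. We write $\|\cdot\|$ for distance to the nearest integer.

**Remark 6.** If a family generates $H\subseteq G$ and has radius greater than $r\ge1$, there is a nonzero homomorphism $\phi:H\to\mathbb R/\mathbb Z$ with $\|\phi(a)\|\le\lambda^3/r$ for every member $a$.

*Proof.* Choose a maximal subfamily $a_1,\dots,a_d$ whose subset sums are distinct. Then $d\le\lambda$, and every member is a combination of the $a_i$ with coefficients $0,\pm1$. Put $\ell=\lfloor r/\lambda^2\rfloor+1$. It suffices to find $\phi\ne0$ with $\|\phi(a_i)\|<1/\ell$ for all $i$.

Suppose there is none. Let $t_1,\dots,t_d$ be independent and uniform on $\{0,\dots,\ell-1\}$. Since
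$$\Bigl|\frac1\ell\sum_{t=0}^{\ell-1}e^{2\pi it\alpha}\Bigr|\le\frac1{2\ell\|\alpha\|},$$
every nontrivial Fourier coefficient of the distribution of $\sum t_ia_i$ has modulus at most $1/2$. The sum of $\lambda$ independent copies therefore takes each value in $H$ with probability at least $(1-(|H|-1)2^{-\lambda})/|H|>0$. The radius is then at most $\lambda d(\ell-1)\le r$, a contradiction. ∎

Suppose the set $J$ of Remark 5 is nonempty, and apply Remark 6 to its columns. For $j\in J$, let the *weight* $w_j$ be an integer of least absolute value with $w_j/|H|\equiv\phi(A_j)\pmod1$. Give the same weight to the units of variable $j$, and call a unit *positive* or *negative* according to the sign of its weight. Put
$$s=\max|w_j|,\qquad\text{so that}\qquad 1\le s\le D\lambda^3/r .$$

To each of these units associate the element $(A_j,w_j)$ of the group
$$\tilde H=\{(g,w)\in H\times\mathbb Z:\ w/|H|\equiv\phi(g)\pmod 1\}.$$
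Let $h$ be the order of the kernel of $\phi$. The weights $w$ occurring in $\tilde H$ are the multiples of $h$, and each occurs in exactly $h$ elements. In particular $h\le s$.

The following is Lambert's lemma [11], carried over from $\mathbb Z$ to $\tilde H$.

**Remark 7.** Let $R$ and $I$ be finite families in $\tilde H$, with weights in $[1,\alpha]$ and $[1,\beta]$ respectively. If $|R|\ge\beta$ and $|I|\ge\alpha$, they have nonempty subfamilies with equal sums.

*Proof.* We may take $\alpha$ and $\beta$ to be the largest weights present, hence multiples of $h$. Walk from $0$, adding a new member of $R$ when the current weight is at most $0$, and subtracting a new member of $I$ otherwise. Stop when the required family is exhausted.

The weight stays in $(-\beta,\alpha]$. There are $\beta$ elements with weight in $(-\beta,0]$ and $\alpha$ with weight in $(0,\alpha]$. The walk makes either $|R|+1$ visits to the former or $|I|+1$ visits to the latter. So it visits some element twice, and the intervening steps give the subfamilies. ∎

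*Proof of Proposition 3(i).* Take $r=\lceil\sqrt{D\lambda}\,\rceil$, so that $K$ and $s$ are $O(\sqrt D\,\lambda^{5/2})$. If $J$ is empty, any indexing has at most $1+3KD$ prefixes.

Otherwise index the variables so that the arrangement of units begins with the variables of nonzero weight, of both signs together, in increasing order of $c_j/|w_j|$. All other variables come afterward. A preliminary perturbation, which changes no optimal solution, lets us assume that no two $c_j$ have a rational ratio. As the weights are integers bounded by $D$, we can fix $\varepsilon$ in advance so small that cost per unit of absolute weight increases along the initial part of the arrangement.

Remark 7 has two consequences. Let an optimal solution $x$ contain a set $I$ of $s$ positive units, each of weight at most $\beta$.

(a) Among the positive units that precede all of $I$, the solution $x$ omits fewer than $\beta$. Otherwise some omitted units would have the same total label and weight as some units of $I$, and could replace them at no greater cost.

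(b) The solution $x$ has fewer than $\beta$ negative units. Otherwise, applying Remark 7 to their negatives, we would find a nonempty subset of $x$ with label zero.

Call a prefix of $x$ *deep* if its last unit has nonzero weight and $x$ has at least $6s$ later units of the same sign.

We first count the nonempty prefixes of $x$ that are not deep, according to their last unit. At most $3K$ end at a variable outside $J$. At most $12s$ end at a positive or negative unit. Fewer than $s$ end at a unit of weight zero, because the labels of such units lie in a subgroup of order $h$ and no nonempty set of them sums to zero. Over all optimal solutions this gives at most $D(3K+13s)$ prefixes.

Next we show that each label belongs to at most $5s$ deep prefixes ending at a positive unit. Let $v_1,v_2,\dots$ be the positive units in order. Let $y$ and $y'$ be deep prefixes of optimal solutions $x$ and $x'$, with equal labels, ending at $v_t$ and $v_{t'}$. If $t=t'$, then $y=y'$ by Remark 1. It therefore suffices to exclude $t'\ge t+5s$.

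Suppose $t'\ge t+5s$. Split $\{v_{t+1},\dots,v_{t+5s}\}$ into its $2s$ lightest units $V_1$ and its $3s$ heaviest units $V_2$. Let $\beta$ be the largest weight in $V_1$.

Both $x$ and $x'$ have at least $s$ positive units after $v_{t+5s}$. By (a), with $s$ as the bound on the weights, each omits fewer than $s$ units of $V_1\cup V_2$. Each therefore contains $s$ units of $V_1$. Applying (a) again, $x'$ omits fewer than $\beta$ of $v_1,\dots,v_t$. By (b), $x$ has fewer than $\beta$ negative units.

It follows that $y\setminus y'$ has fewer than $2\beta$ units, of total absolute weight less than $2\beta s$. None of them comes after $v_t$. On the other hand, $y'\setminus y$ contains at least $2s$ units of $V_2$. These come after $v_t$ and have total weight at least $2\beta s$. If $\mu$ is the cost per unit of weight of $v_t$, then
$$c(y\setminus y')<2\beta s\mu\le c(y'\setminus y).$$
Thus $y$ is cheaper than $y'$, has the same label, and lies in the initial segment ending at $v_{t'}$. This contradicts Remark 1.

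Replacing $\phi$ by $-\phi$ and reversing the signs of the weights gives the same count for negative units. There are consequently at most $10sD$ deep prefixes. The total number of prefixes is at most
$$1+D(3K+23s)=O(D^{3/2}\lambda^{5/2}).\qquad∎$$

## 7. Other Kinds of Constraints

Proposition 1 applies to the ordinary knapsack equation with nonnegative integer weights, in its bounded or multiple choice form, for all right hand sides $0,\dots,W$ at once. Add a large multiple of the weight to the cost and reduce modulo $W+1$. If the weight $g\le W$ is attainable, the cheapest solution with residue $g$ then has weight exactly $g$. So one optimal solution for each attainable weight can be listed with $O(W\log^2W)$ changes in all.

It also applies to Glover's constraints $\sum x_j\le M$ and $\sum x_j=M$ when there are no individual upper bounds. Use $M$ variables of type (2), each selecting one column, or possibly none in the first case. After ties are broken, a change in one of these variables alters the original vector by at most two unit steps. The optimal vectors can therefore be listed with $O(D\log^2D)$ unit steps, whatever the value of $M$.

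A general linear inequality cannot be allowed. In the cyclic group take 0–1 variables $x_{g,i}$, $1\le i\le g\le D-1$, where $x_{g,i}$ has column 1 and cost $g$. Impose
$$\sum x_{g,i}/g\le1 .$$
A feasible vector has fewer than $D$ positive components, so it has exactly $k$ of them if its label is $k$. By the inequality of the arithmetic and harmonic means its cost is at least $k^2$. Equality holds only when the positive components are $x_{k,1},\dots,x_{k,k}$.

The optimal solutions thus have disjoint supports of total size $D(D-1)/2$. The same solutions are optimal if, instead of the inequality, we forbid two variables with different first subscripts to be positive together. Hence the disjointness of the sets $Q_h$ cannot be dropped either.

## 8. Concluding Remarks

Exogenous bounds by themselves add only logarithmic factors to the number of solutions that must be kept. The further factor $\sqrt D$ comes from the fixed order of the variables, which Glover imposes to avoid generating a solution twice. Proposition 3(ii) applies to his basic algorithm, run for all right hand sides, whatever dominance tests are used. It does not apply to the variants in [7] that combine two solutions, create passive variables, or reindex locally.

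Three questions remain open. We do not know whether any logarithmic factor is needed in the totals of Propositions 1 to 3. We have not treated individual bounds together with a constraint on $\sum x_j$. Finally, Proposition 3(i) concerns the shortest permissible sequence, and we have not shown that Glover's particular dominance tests attain it.
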